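# A Short Proof of Convergence for the Hastings–Metropolis Algorithm with a Histogram Proposal

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chauveau & Vandekerkhove (2002) studied an independence sampler whose proposal density is repeatedly replaced by a histogram of parallel chains, which are discarded after use. For a positive Lipschitz target on a compact set, and suitable sample sizes and class widths, they showed that the minorization constant of the proposal almost surely ends up above its initial value, assumed positive. We give a short, self-contained proof of this theorem. The first iteration places a fixed multiple of the target under the law of the chain, and no later iteration can remove it. This remark and a one-sided binomial bound suffice. They show moreover that the constant tends to one, that continuity can replace the Lipschitz condition, and that neither an upper bound on the number of chains nor a correction of empty classes is needed.

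*Key words:* adaptive algorithm, Hastings–Metropolis algorithm, histogram, independence sampler, minorization

## 1. Introduction

The Hastings–Metropolis algorithm (Hastings, 1970) simulates a density $f$, known up to a constant factor, by accepting or rejecting candidates drawn from a proposal density. We consider independent proposals $q_n$ that may change with time. The move from $x^{(n)}$ to $x^{(n+1)}$ then has two steps.

(1) Draw a candidate $y$ from $q_n$.

(2) Move to $y$ with probability $\min\left\{1,\dfrac{f(y)q_n(x^{(n)})}{f(x^{(n)})q_n(y)}\right\}$, and otherwise stay at $x^{(n)}$.

For a fixed proposal $q\geqslant af$, the distance to the target is at most of order $(1-a)^n$. See Tierney (1994) and Mengersen & Tweedie (1996) for total variation, and Holden (1998) for the relative supremum norm. One therefore wants the minorization constant $a$ to be close to one.

Chauveau & Vandekerkhove (2002), hereafter CV, start from a proposal $q_0\geqslant a_0f$ with $0<a_0<1$. At time $n$ they take for $q_n$ the histogram, with class width $h$, of $N$ parallel chains, and they modify it if some class is empty. Their main result (theorem 1; see also Chauveau & Vandekerkhove, 1999) says that, almost surely, from some time on no modification is needed and the minorization constant exceeds $a_0$. It concerns a positive Lipschitz density on a compact set, taken to be $[0,1]^s$. It requires $h\to0$, $Nh^s=o(n)$, a lower bound on $Nh^{3s}$, and $Nh^{2s}\geqslant c\log n$ with $c$ large enough.

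The only proof known to us is the original one. It first shows that the density $p^n$ of the chain converges uniformly to $f$, using an integral recursion for $p^n/f$, a floor imposed on the modified histogram, and the condition $Nh^s=o(n)$. It then shows that the histogram is uniformly close to $p^n$, using a multinomial inequality from Bosq & Lecoutre (1987) and a bias estimate. The Borel–Cantelli lemma concludes.

We keep this last step and dispense with both uniform approximations. After one move with $q_0$ we have $p^n\geqslant a_0f$ for ever, however poor the later proposals are. Hence the histograms eventually exceed a fixed multiple of $f$. This raises the lower bound on $p^n/f$ to one, and the lower bound on the histograms rises with it. Of the conditions on $N$ and $h$, we use only $h\to0$ and $Nh^{2s}\geqslant c\log n$, for any $c>0$.

The tools are classical. Lemma 1 below is Doeblin's minorization argument. Versions of it for varying proposals appear in CV (proposition 1), Holden *et al.* (2009, theorem 2) and Brofos *et al.* (2021, theorem 4.1). The binomial bound is that of Chernoff (1952). The idea that a lower bound on $p^n/f$ persists, and passes to a proposal built from $p^n$, is also at work in the mean-field analysis of Clarté *et al.* (2022). Our contribution is to observe that, once started from $q_0$, these one-sided bounds prove the whole theorem of CV. Both are proved in full below.

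Section 2 bounds the law of the chain from below, and section 3 does the same for the class counts. The theorem is stated and proved in section 4. Section 5, which is not needed for the theorem, applies the same argument to densities on $\mathbb{R}^s$.

## 2. A lower bound for the inhomogeneous algorithm

Let $f$ be a positive probability density on a Borel set $\Omega\subseteq\mathbb{R}^s$, and write $\pi(dx)=f(x)\,dx$. Let $(q_n)_{n\geqslant0}$ be probability densities on $\Omega$ with $q_n\geqslant a_nf$, where $a_n\in[0,1]$. We allow $q_n$ to vanish and $a_n$ to be zero. Steps (1) and (2) define the kernel

$$P_n(x,dy)=\min\left\{\frac{q_n(x)}{f(x)},\frac{q_n(y)}{f(y)}\right\}\pi(dy)+r_n(x)\,\delta_x(dy),$$

where $r_n(x)$ is the probability of rejection. The minimum is symmetric in $(x,y)$, so $P_n$ is reversible with respect to $\pi$. The minimum is also at least $a_n$. Thus, for every finite non-negative measure $\nu$,

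$$\pi P_n=\pi\qquad\text{and}\qquad \nu P_n\geqslant a_n\,\nu(\Omega)\,\pi. \tag{1}$$

For an arbitrary initial law $\mu_0$, define

$$\mu_{n+1}=\mu_nP_n,\qquad b_n=1-\prod_{k=0}^{n-1}(1-a_k). \tag{2}$$

Note that $b_0=0$, and that $b_n\geqslant a_0$ for all $n\geqslant1$.

**Lemma 1**

*For every $n\geqslant0$, $\mu_n\geqslant b_n\pi$.*

*Proof.* The case $n=0$ is trivial. If the measure $\mu_n-b_n\pi$, of mass $1-b_n$, is non-negative, then (1) gives

$$\mu_{n+1}=b_n\pi+(\mu_n-b_n\pi)P_n\geqslant b_n\pi+a_n(1-b_n)\pi=b_{n+1}\pi. \qquad\square$$

## 3. The histogram proposal and its class counts

We now describe the scheme of CV. Fix a density $q_0\geqslant a_0f$ with $a_0\in(0,1)$, and an infinite set $I\subseteq\{1,2,\ldots\}$ of mutation times. (In the theorem of CV, every time is a mutation time.) For each $n\in I$, fix an integer $N(n)\geqslant1$ and a finite partition $\mathcal{P}_n$ of $\Omega$ into Borel classes $\Delta$ of Lebesgue measure $|\Delta|>0$.

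A separate batch of $N(n)$ chains is reserved for each $n\in I$. All chains start at time $0$ with law $\mu_0$, are driven by independent random inputs, and use the same proposals $q_0,q_1,\ldots$ At time $n\in I$, we record the number $S_n(\Delta)$ of chains of batch $n$ lying in each class $\Delta\in\mathcal{P}_n$, and discard that batch. The density $q_n$ is then computed by a fixed rule from the counts recorded so far. At other times $n\geqslant1$, $q_n=q_{n-1}$. For $n\geqslant1$, the minorization constant is

$$a_n=\inf_{x\in\Omega}\frac{q_n(x)}{f(x)}\in[0,1].$$

When $\Omega$ is compact, the histogram at time $n\in I$ is

$$H_n(x)=\frac{S_n(\Delta)}{N(n)\,|\Delta|},\qquad x\in\Delta\in\mathcal{P}_n. \tag{3}$$

A *histogram rule* is any rule that takes $q_n=H_n$ whenever no class is empty. If some class is empty, it may take the modified histogram of CV, or $H_n$ itself, or any other density.

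Since the proposals are random, the chains of a batch are independent only conditionally. Let $\mathcal{F}_n$ be the finite $\sigma$-field generated by the counts recorded strictly before time $n$. These counts determine $q_0,\ldots,q_{n-1}$, and hence the $\mu_n$ and $b_n$ of (2). They depend only on the inputs of earlier batches, which are independent of the inputs of batch $n$. Given $\mathcal{F}_n$, the positions of batch $n$ at time $n$ are therefore i.i.d. with law $\mu_n$, and $S_n(\Delta)$ is binomial with parameters $N(n)$ and $\mu_n(\Delta)$.

The next proposition holds whatever rule is used. Limits involving $N(n)$ or $\mathcal{P}_n$ are always taken along $I$.

**Proposition 1**

*Suppose that $\pi(\Delta)\geqslant w_n>0$ for all $\Delta\in\mathcal{P}_n$, and that $N(n)w_n/\log(n/w_n)\to\infty$. Let $\theta\in(0,1)$. Then, almost surely, for all large $n\in I$,*

$$S_n(\Delta)>\theta\,b_nN(n)\,\pi(\Delta)\qquad\text{for every }\Delta\in\mathcal{P}_n. \tag{4}$$

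*Proof.* Write $N=N(n)$, $S=S_n(\Delta)$ and $\lambda=b_nN\pi(\Delta)$. By lemma 1, $N\mu_n(\Delta)\geqslant\lambda\geqslant a_0Nw_n$. Markov's inequality applied to $\theta^S$, followed by $1+u\leqslant e^u$, gives

$$\mathbb{P}(S\leqslant\theta\lambda\mid\mathcal{F}_n)\leqslant\theta^{-\theta\lambda}\bigl(1+(\theta-1)\mu_n(\Delta)\bigr)^N\leqslant e^{-\kappa\lambda}\leqslant e^{-\kappa a_0Nw_n}, \tag{5}$$

where $\kappa=1-\theta+\theta\log\theta=\int_1^\theta\log u\,du>0$. For large $n$, the last term of (5) is at most $(w_n/n)^2$. There are at most $1/w_n$ classes, so (4) fails with probability at most $w_n/n^2\leqslant1/n^2$. The Borel–Cantelli lemma applies. $\square$

## 4. Convergence of the minorization constants

Let $A_n$ be the event that the latest histogram computed up to time $n$ has an empty class, with $A_n=\varnothing$ before the first mutation. Put

$$C_n=\{a_n<a_0\},\qquad B_n=C_n\cap A_n^c,\qquad T(a)=\inf\{t:\ a_n>a\text{ for all }n\geqslant t\}.$$

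These are the events and the time considered by CV, who write $B_n$ with a conditioning bar.

**Theorem 1**

*Let $f$ be continuous and positive on a compact set $\Omega$. Run the scheme of section 3 with a histogram rule, from any initial law and any $q_0\geqslant a_0f$ with $a_0\in(0,1)$. Suppose that the largest diameter of a class of $\mathcal{P}_n$ tends to zero, and that the smallest volume $v_n$ of a class satisfies*

$$N(n)\,v_n^2\geqslant c\log n\quad\text{for some }c>0\text{ and all large }n\in I, \tag{6}$$

*or, more generally,*

$$N(n)\,v_n/\log(n/v_n)\to\infty. \tag{7}$$

*Then, almost surely, only finitely many histograms have an empty class, and $a_n\to1$. In particular,*

$$\mathbb{P}(\overline{\lim}\,A_n)=\mathbb{P}(\overline{\lim}\,B_n)=\mathbb{P}(\overline{\lim}\,C_n)=0\qquad\text{and}\qquad\mathbb{P}(T(a_0)<\infty)=1.$$

In CV, $\Omega=[0,1]^s$ is cut into $h^{-s}$ cubes of side $h=h_{N(n)}\to0$. Then $v_n=h^s$, and (6) is their condition (16). The statement above therefore contains their theorem 1.

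*Proof.* Since $v_n\to0$, condition (6) implies (7):

$$\frac{\log(n/v_n)}{N(n)v_n}\leqslant\frac{v_n}{c}+\frac{v_n\log(1/v_n)}{c\log n}\to0.$$

By (7), proposition 1 applies with $w_n=\alpha v_n$, where $\alpha=\min f>0$.

Fix $\theta\in(0,1)$. By uniform continuity, for large $n\in I$ the oscillation of $f$ on each class is at most $(1-\theta)\alpha$, so that $\pi(\Delta)/|\Delta|\geqslant\theta f(x)$ for $x\in\Delta$. Together with (3) and (4), this shows that almost surely, for all large $n\in I$,

$$H_n\geqslant\theta^2b_nf>0\quad\text{on }\Omega.$$

For these $n$ no class is empty. Hence $q_n=H_n$, and

$$a_n\geqslant\theta^2b_n. \tag{8}$$

We use (8) twice. First, $b_n\geqslant a_0$, so infinitely many factors of the product in (2) are at most $1-\theta^2a_0$. Thus $b_n\to1$. Second, putting this limit back into (8), and recalling that $a_n$ is constant between mutation times, we obtain $\liminf a_n\geqslant\theta^2$ almost surely.

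Letting $\theta$ increase to $1$ along a sequence gives $a_n\to1$ almost surely. The remaining assertions follow because $a_0<1$. $\square$

This completes the proof of the theorem of CV. The following complement gives the resulting speed of the algorithm. It also recovers the uniform consistency of the histogram, which CV note in the course of their proof. Observe that $\mu_n$ is the law at time $n$, given all the counts, of an additional chain that uses the same proposals and is never discarded.

**Corollary 1**

*Under the assumptions of theorem 1:*

*(i) almost surely, $\sup_E|\mu_n(E)-\pi(E)|\leqslant1-b_n=o(\rho^n)$ for every $\rho>0$, the supremum being over Borel sets;*

*(ii) if $\mu_0$ has a density $p^0$ with $D=\sup|p^0/f-1|<\infty$, then $\mu_n$ has a density $p^n$ with $|p^n/f-1|\leqslant D(1-b_n)$, and $\sup_\Omega|H_n-f|\to0$ almost surely.*

*Proof.* For (i), apply lemma 1 to $E$ and to its complement, and note that the factors $1-a_k$ in (2) tend to zero.

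For (ii), put $e_n=D(1-b_n)$. The two measures $e_n\pi\pm(\mu_n-\pi)$ have mass $e_n$, and are non-negative for $n=0$. If they are non-negative at time $n$, then (1) gives

$$e_n\pi\pm(\mu_{n+1}-\pi)\geqslant a_ne_n\pi.$$

As $e_{n+1}=(1-a_n)e_n$, they are non-negative at time $n+1$. This proves the bound on $p^n$.

Now take $\theta>1$ and $\lambda=(1+e_n)N\pi(\Delta)\geqslant N\mu_n(\Delta)$. The inequalities in (5) then bound $\mathbb{P}(S\geqslant\theta\lambda\mid\mathcal{F}_n)$, again with $\kappa>0$. As in proposition 1, almost surely $S_n(\Delta)<\theta(1+e_n)N(n)\pi(\Delta)$ for all large $n\in I$ and all classes. Combining this with (4) and $b_n\to1$, and letting $\theta\to1$ from both sides, we get

$$\max_{\Delta\in\mathcal{P}_n}\left|\frac{S_n(\Delta)}{N(n)\pi(\Delta)}-1\right|\to0\quad\text{a.s.}$$

Since $f$ is bounded and uniformly continuous, $H_n\to f$ uniformly. $\square$

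## 5. Extension to densities on $\mathbb{R}^s$

For a positive density $f$ on $\mathbb{R}^s$, CV use the histogram on a compact set $K$ and a fixed integrable function $g$ on its complement. We recover their proposition 4 by treating $K^c$ as one more class.

Assume that $f$ is continuous on $K$ and that $a=\inf_{K^c}g/f>0$. Set

$$m_f=\int_{K^c}f(x)\,dx,\qquad m_g=\int_{K^c}g(x)\,dx,\qquad \bar a=a\,m_f/m_g\in(0,1].$$

Let $\mathcal{P}_n$ consist of $K^c$ and a partition of $K$. Run the scheme of section 3, still with $q_0\geqslant a_0f$, using any rule that takes

$$q_n=H_n\ \text{ on }K,\qquad q_n=\frac{S_n(K^c)}{N(n)\,m_g}\,g\ \text{ on }K^c \tag{9}$$

whenever no class is empty.

**Proposition 2**

*In this setting, suppose that the partitions of $K$ satisfy the conditions of theorem 1. Then, almost surely, $S_n(K^c)/N(n)\to m_f$ and $a_n\to\bar a$. If $\mu_0$ has a density $p^0$ with $p^0/f$ bounded, then also $\sup_K|H_n-f|\to0$ almost surely.*

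*Proof.* Proposition 1 applies with $w_n=\min\{m_f,\,v_n\min_Kf\}$. Fix $\theta\in(0,1)$. Almost surely, for large $n\in I$, no class is empty and $q_n\geqslant\theta^2b_nf$ on $K$, as before. On $K^c$, (4) and (9) give $q_n\geqslant\theta b_n\bar af$. Hence $a_n\geqslant\theta^2\bar a\,b_n$. Using this twice, as we used (8), yields $b_n\to1$ and then $\liminf a_n\geqslant\bar a$.

Next, apply (4) to $K^c$, and also sum it over the classes in $K$. Since $b_n\to1$ and $\theta$ is arbitrary, $S_n(K^c)/N(n)$ has lower limit at least $m_f$, and $1-S_n(K^c)/N(n)$ has lower limit at least $1-m_f$. So $S_n(K^c)/N(n)\to m_f$. By (9), for large $n\in I$,

$$a_n\leqslant\frac{a\,S_n(K^c)}{N(n)\,m_g}\to\bar a,$$

whence $a_n\to\bar a$. Finally, the proof of corollary 1(ii) applies unchanged, with its last sentence restricted to $K$. $\square$

## 6. Conclusion

The theorem of Chauveau and Vandekerkhove reduces to two relations, $1-b_{n+1}=(1-a_n)(1-b_n)$ and, at all large mutation times, $a_n\geqslant\theta^2b_n$. The first says that a good proposal improves the lower bound on the law of the chain. The second says that this bound passes to the next proposal. The initial minorization $a_0>0$ starts the process, which is why no floor on the histogram is required.

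Like the original result, ours is asymptotic. It measures speed in iterations, without charging for the discarded chains. Discarding is used only to make each batch conditionally i.i.d. with law $\mu_n$. The variant in which chains are recycled, raised by CV, is not covered here.
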